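\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\title{The Nucleolus of $S$-$T$ Transversal Games\\in Randomized Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the $S$-$T$ transversal game, a set of edges earns one unit for each connector in a largest packing that it contains. Liu, Xiao and Fang compute the nucleolus in polynomial time when the core is nonempty. We give a randomized algorithm that returns the exact nucleolus with high probability in $m^{1+o(1)}$ time on a graph with $m$ edges, whether or not the core is empty. Parallel edges may be given by binary multiplicities. For $M$ players in $m$ parallel classes, the algorithm uses $O(\log^2M)$ maximum flows in networks with $O(m\log m)$ arcs and fails with probability at most $1/M$. A deterministic variant is strongly polynomial in $m$. Conversely, logarithmically many nucleolus computations with multiplicities determine the value of a maximum flow.
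\end{abstract}

\section{Introduction}

Let the vertices of an undirected graph be divided into two classes $S$ and $T$. An edge set is an $S$-$T$ connector if it contains a path from every vertex to the opposite class~\cite{KS}. Liu, Xiao and Fang~\cite{LXF} introduced the \emph{$S$-$T$ transversal game}, in which the edges are the players and a coalition is worth as many disjoint connectors as it can form. Their main theorem computes the nucleolus when the core is nonempty. The algorithm starts from a maximum connector packing and builds two exchange graphs. For $n$ vertices and $M$ players, these graphs can have order $Mn$ arcs.

For example, a link between two sites may consist of many separately owned channels. The game is then described by $m$ links and the number of channels on each. The number $M$ of players, and the size of a maximum packing, can be exponential in the length of this description. Moreover, the core is empty unless the fractional packing value is an integer.

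The case $|S|=1$ is the network strength game, whose nucleolus was computed by Ba\"iou and Barahona~\cite{BB} for a nonempty core. Polynomial algorithms that also cover an empty core are known for network strength games~\cite{EE} and for packing games of a single matroid~\cite{MP}. The papers~\cite{BB,MP,LXF} read the nucleolus from partial orders on blocks of players, a method that appears earlier for spanning connectivity games~\cite{ALPS}.

Fleischmann, Li, Saranurak and Wang~\cite{FLSW} found directed minimum cuts in almost linear time by repeatedly mixing an arborescence with a rounded flow. Almost linear algorithms are now also known for integral tree packing~\cite{FSWZ} and for the canonical cut hierarchy, which determines the strength~\cite{CS}. The hierarchy records the finest optimal partition of a graph, whereas the nucleolus depends on the order formed by all optimal partitions. An integral packing is guaranteed to reveal this order only when the strength is an integer.

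We first show that the formula of~\cite{LXF} remains valid when the core is empty. The main step constructs, for each cover in one of the two block orders, a coalition that measures this cover and has no slack in the other order. We then compute each order from a single spanning tree, without forming a packing. The tree is sampled by an undirected version of the scheme of~\cite{FLSW}. This gives a Monte Carlo algorithm for the nucleolus of every $S$-$T$ transversal game with running time $m^{1+o(1)}\log^{O(1)}M$ (Theorem~\ref{thm:main}). Finally, we show that the problem with multiplicities is at least as hard as computing a maximum flow value, up to a logarithmic factor.

\section{Preliminaries}

\subsection{The game and its nucleolus}
Let $G=(V,E)$ be a loopless multigraph whose vertex set is partitioned into nonempty classes $S$ and $T$. An edge between the classes is a \emph{cross edge}, and every other edge is \emph{internal}. Put $n=|V|$ and $M=|E|$. The input lists the $m$ parallel classes of $G$ with their sizes in binary. For $C\subseteq E$, let $v(C)$ be the largest number of disjoint connectors in $C$, and put $k=v(E)$. If $k=0$ or $n=2$, the nucleolus is the zero vector or the all ones vector $\one$, respectively. These cases are recognized in linear time, so we assume $k\ge1$ and $n\ge3$.

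An \emph{allocation} is a vector $x\in\mathbb R_+^E$ with $x(E)=k$. The \emph{excess} of $C$ is $e(C,x)=x(C)-v(C)$, and the \emph{core} consists of the allocations with no negative excess. List the excesses of the nonempty proper coalitions in nondecreasing order. The \emph{least core} consists of the allocations maximizing the first entry. The \emph{nucleolus} is the unique allocation maximizing the list lexicographically~\cite{Schmeidler}.

For a \emph{side} $i\in\{S,T\}$, obtain $H_i$ from $G$ by merging class $i$ into one vertex. Both graphs are connected and have edge set $E$. Each internal edge is a loop in exactly one of them. Let $b_i(U)+1$ be the number of components of $H_i-U$. If $r$ is the graphic rank function of $H_i$, then $b_i(U)=r(E)-r(E\setminus U)$. Thus $b_i$ is supermodular, and every spanning tree has at least $b_i(U)$ edges in $U$.

Keijsper and Schrijver~\cite{KS} proved that $C$ contains $j$ disjoint connectors if and only if it contains $j$ disjoint spanning trees in each of $H_S$ and $H_T$. By the tree packing theorem of Tutte and Nash-Williams~\cite[Chapter~51]{Sch}, this reads
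\begin{equation}\label{eq:KS}
 v(C)\ge j\quad\Longleftrightarrow\quad |C\cap U|\ge j\,b_i(U)\quad(U\subseteq E,\ i\in\{S,T\}).
\end{equation}
The \emph{strength} of $H_i$ is $\sigma_i=\min\{|U|/b_i(U):b_i(U)>0\}$. Put $\rho=\min\{\sigma_S,\sigma_T\}$. Then $k=\lfloor\rho\rfloor$.

We also use the matroid union theorem~\cite[Chapter~42]{Sch}. In a graph with rank function $r$, the unions of $k$ forests are the independent sets of a matroid, called its \emph{$k$-forest matroid}. An edge set $Y$ has rank
\begin{equation}\label{eq:union}
 \min_{X\subseteq Y}\bigl(|Y\setminus X|+k\,r(X)\bigr)
\end{equation}
in this matroid.

\subsection{Edge blocks and heights}
Call $U\subseteq E$ \emph{tight on side $i$} if $|U|=\rho\,b_i(U)$. The tight sets are the zeros of a nonnegative submodular function, so they are closed under union and intersection. There is a nonempty one precisely when $\sigma_i=\rho$. Removing an edge from a tight set must decrease $b_i$. Hence a tight set contains no loop of $H_i$ and is a union of parallel classes.

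We follow the terminology of~\cite{LXF}. An edge is \emph{active} on side $i$ if it lies in a tight set. The \emph{blocks} on side $i$ are the classes of active edges that no tight set separates. Write $Q\preceq_iR$ if each tight set containing $Q$ contains $R$. The tight sets are then the unions of blocks that form upper sets of this order. Let $K_i$ be the cone generated by their incidence vectors $\chi^U$. Decomposition into level sets shows that $p\in K_i$ if and only if $p$ is nonnegative, vanishes on inactive edges, and has a constant value $p_Q$ on each block $Q$, with $p_Q\le p_R$ whenever $Q\preceq_iR$.

Introduce a ground element $0$ with $p_0=0$. An \emph{arc on side $i$} is a pair $(Q,R)$ such that $R$ is a block and either $Q=0$ or $R$ covers $Q$ in $\preceq_i$. The \emph{incidence graph} has the blocks of both sides and $0$ as its vertices. Each edge of $G$ joins its two blocks, with $0$ in place of the block on a side where it is inactive. A block is \emph{rooted} if it is connected to $0$ in this graph. Put $w(Q)=1$ for a rooted block and $w(Q)=0$ otherwise. The \emph{height} of a block $Q$ on side $i$ is
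\begin{equation}\label{eq:height}
 h^i_Q=\frac{1-w(Q)}2+\max_{Q_1\prec_i\cdots\prec_iQ_l=Q}\ \sum_{j=1}^l w(Q_j).
\end{equation}
Regard $h^i$ as a vector on $E$ that vanishes on inactive edges, and put $h=h^S+h^T$.

\begin{theorem}[{\cite[Theorems~3.2 and~5.6]{LXF}}]\label{thm:LXF}
The core is nonempty if and only if $\rho=k$. In this case the nucleolus is $kh/h(E)$.
\end{theorem}

We explain how this statement matches the original. The blocks of~\cite{LXF} are defined from a member $B$ of a maximum packing, using the sets $U$ with $|U\cap B|=b_i(U)$ and $|U|=k|U\cap B|$. These are exactly the tight sets, since each of $k$ disjoint connectors meets a tight set $U$ in exactly $b_i(U)$ edges. The heights of~\cite{LXF} are lengths of longest paths from $0$. With $w(0)=1$, an arc $(Q,R)$ has length $(w(Q)+w(R))/2$ there, because no arc joins two unrooted blocks~\cite[Lemma~4.5]{LXF}. Every chain refines to a path, so summing these lengths gives~\eqref{eq:height}. Finally, $kh/h(E)$ lies in the core by~\cite[Theorem~4.4]{LXF}, so the formula also holds when the core is a single point.

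\section{The least core}\label{sec:least}

In this section the core is empty, so $k<\rho<k+1$. Put $\alpha=k/\rho<1$ and $\varepsilon_1=-(1-\alpha)k$. For a coalition $C$, define the linear function
\[
 \Delta_C(p)=p(C)-\frac{v(C)}\rho\,p(E).
\]
If $U$ is tight on side $i$, then $\Delta_C(\chi^U)=|C\cap U|-v(C)b_i(U)$ is a nonnegative integer by~\eqref{eq:KS}. Thus $\Delta_C\ge0$ on $K_S+K_T$. Every allocation $x$ satisfies
\begin{equation}\label{eq:excess}
 e(C,x)=\Delta_C(x)-(1-\alpha)v(C)\ge\Delta_C(x)+\varepsilon_1,
\end{equation}
with equality when $v(C)=k$.

\subsection{Characterization by block prices}
The next proof extends an argument given for one matroid in~\cite[Section~5.1]{MP}.

\begin{lemma}\label{lem:least}
If the core is empty, the least core is $X_1=\{x\in K_S+K_T:x(E)=k\}$.
\end{lemma}
\begin{proof}
The set $X_1$ is nonempty, and all excesses at its members are at least $\varepsilon_1$ by~\eqref{eq:excess}. Consider
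\[
 P=\{z\in[0,1]^E:z(U)\ge k\,b_i(U)\text{ for all }U\subseteq E,\ i\in\{S,T\}\}.
\]
By~\eqref{eq:union}, $P$ is the intersection of the spanning set polytopes of the $k$-forest matroids of $H_S$ and $H_T$. Such an intersection has integral vertices by Edmonds' matroid intersection theorem~\cite[Section~41.4]{Sch}. By~\eqref{eq:KS}, the vertices are the incidence vectors of the coalitions of value $k$.

The point $\alpha\one$ lies in $P$. Hence each allocation $x$ pays at most $\alpha k$ to some coalition of value $k$. This coalition has excess at most $\varepsilon_1<0$, so it is nonempty and proper. The optimal smallest excess is therefore $\varepsilon_1$, and $X_1$ is contained in the least core.

Conversely, if $x$ is in the least core, then $\alpha\one$ minimizes $x^\top z$ over $P$. Since $0<\alpha<1$, the only constraints that hold with equality at $\alpha\one$ are those of the tight sets. Linear programming duality gives $x\in K_S+K_T$.
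\end{proof}

\subsection{Coalitions for the arcs}
Fix a side $i$ and a linear extension $Q_1,\ldots,Q_q$ of its order, where $q=0$ is allowed. Let $Q_0$ be the set of inactive edges. Put $E_j=Q_0\cup\cdots\cup Q_j$ and $E_{-1}=\varnothing$. Obtain $G_j$ from $H_i$ by contracting $E_{j-1}$ and deleting $E\setminus E_j$. This graph has edge set $Q_j$. Let $r_j$ be its rank function and $N_j$ its $k$-forest matroid.

\begin{lemma}\label{lem:layers}
For $0\le j\le q$, the matroid $N_j$ has rank $k\,r_j(Q_j)$, and deleting one element does not decrease its rank. For $j\ge1$, this rank is $\alpha|Q_j|$, and the cross edges in $Q_j$ are independent in $N_j$. In particular, every block is rooted.
\end{lemma}
\begin{proof}
Let $X\subseteq Q_j$. Take the inequality $|U|\ge\rho\,b_i(U)$ for $U=E\setminus(E_{j-1}\cup X)$ and subtract the equality for the tight set $E\setminus E_j$. This gives
\begin{equation}\label{eq:layer}
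 |Q_j\setminus X|\ge\rho\bigl(r_j(Q_j)-r_j(X)\bigr).
\end{equation}
For $X\ne Q_j$, the left side is a positive integer. Since $\rho>k$, it is at least $k(r_j(Q_j)-r_j(X))+1$. Formula~\eqref{eq:union} shows that $Q_j\setminus\{f\}$ has rank at least $k\,r_j(Q_j)$ for each $f\in Q_j$. No set has larger rank.

For $j\ge1$, the set $E\setminus E_{j-1}$ is also tight, so $|Q_j|=\rho\,r_j(Q_j)$. Thus $N_j$ has rank $\alpha|Q_j|$, and~\eqref{eq:layer} becomes
\begin{equation}\label{eq:sparse}
 |X|\le\rho\,r_j(X)\qquad(X\subseteq Q_j).
\end{equation}
Hence $G_j$ has no loop and at most $\lfloor\rho\rfloor=k$ edges between any two vertices. All its cross edges meet the image of the merged class, so they can be partitioned into $k$ stars without parallel edges. They are therefore independent in $N_j$.

Since $\alpha|Q_j|<|Q_j|$, the block $Q_j$ is dependent and must contain an internal edge. This edge is a loop on the other side, so it joins $Q_j$ to $0$ in the incidence graph.
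\end{proof}

A base of $N_j$ consists of $k$ disjoint maximal forests of $G_j$. Taking one maximal forest from each $G_j$ gives a spanning tree of $H_i$. Call a set \emph{exact on side $i$} if it contains $k$ disjoint spanning trees of $H_i$ and has $\alpha|Q|$ edges in every block $Q$ of that side.

\begin{lemma}\label{lem:exact}
Let $Z$ be empty or consist of one cross edge. On each side there is an exact set whose cross edges are precisely the cross edges outside $Z$.
\end{lemma}
\begin{proof}
Put $I_0=Q_0\setminus Z$. By Lemma~\ref{lem:layers}, $I_0$ contains a base of $N_0$. For $j\ge1$, the same lemma lets us extend the cross edges in $Q_j\setminus Z$ to a base $I_j$ of $N_j$ that avoids $Z$. The set $I_0\cup\cdots\cup I_q$ is as required.
\end{proof}

\begin{proposition}\label{prop:arc}
Suppose the core is empty. For each arc $(Q,R)$ on side $i$, there is a coalition $C$ of value $k$ such that
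\[
 \Delta_C(p^S+p^T)=p^i_R-p^i_Q\qquad(p^S\in K_S,\ p^T\in K_T).
\]
\end{proposition}
\begin{proof}
First let $Q\ne0$. Choose the linear extension to begin with the blocks strictly below $R$ other than $Q$, followed by $Q=Q_j$ and $R=Q_{j+1}$. Let $I=I_0\cup\cdots\cup I_q$ be the set constructed in Lemma~\ref{lem:exact} for $Z=\varnothing$. Obtain $G'$ from $H_i$ by contracting $E_{j-1}$ and deleting $E\setminus E_{j+1}$. Let $r'$ be its rank function and $N'$ its $k$-forest matroid. Then $I_j\cup I_{j+1}$ is a base of $N'$.

We claim that $R$ has rank greater than $\alpha|R|$ in $N'$. For $X\subsetneq R$, we have $r'(X)\ge r_{j+1}(X)$, so~\eqref{eq:sparse} gives
\[
 |R\setminus X|+k\,r'(X)\ge|R\setminus X|+\alpha|X|>\alpha|R|.
\]
The set $E\setminus(E_{j-1}\cup R)$ contains $Q$ but not $R$, so it is not tight. Comparing it with the tight set $E\setminus E_{j-1}$ gives $\rho\,r'(R)>|R|$, that is, $k\,r'(R)>\alpha|R|$. The claim follows from~\eqref{eq:union}.

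As $|I_{j+1}|=\alpha|R|$, some $e\in R\setminus I$ makes $I_{j+1}+e$ independent in $N'$. Extend this set to a base using elements of $I_j$. Exactly one element $f\in I_j\subseteq Q$ is left out. Put $C'=I-f+e$. This set contains $k$ disjoint maximal forests of $G'$ and of every $G_l$ with $l\ne j,j+1$. Hence it contains $k$ disjoint spanning trees of $H_i$.

If $Q=0$, take any exact set $I$ on side $i$ containing all cross edges. Choose $e\in R\setminus I$, which is possible as $\alpha<1$, and put $C'=I+e$.

In both cases $C'$ omits at most one cross edge. Lemma~\ref{lem:exact} gives a set $C''$ that is exact on the other side and has the same cross edges as $C'$. Only cross edges are nonloops on both sides. We can therefore choose $C$ to agree with $C'$ on the nonloops of $H_i$ and with $C''$ on the nonloops of the other graph. Then $v(C)=k$ by~\eqref{eq:KS}. Blocks contain no loops, so $|C\cap B|-\alpha|B|$ equals $1$ for the block $B=R$ on side $i$, equals $-1$ for $B=Q$ if $Q\ne0$, and vanishes for all other blocks of both sides. Multiplying by the block prices and summing gives the formula.
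\end{proof}

\section{Computing the blocks from one spanning tree}\label{sec:tree}

We now make no assumption on the core. Let $H$ be a connected loopless graph with $n_H$ vertices, where $2\le n_H\le n$. Let its edge set $A$ have at most $m$ members, with positive integer weights $c$ satisfying $c(A)\le M$. Let $b(U)+1$ be the number of components of $H-U$, and put $\sigma=\min\{c(U)/b(U):b(U)>0\}$. Then $1\le\sigma\le M$. Call $U$ \emph{critical} if $c(U)=\sigma b(U)$. The critical sets define blocks and an order in the same way as the tight sets.

We apply this to $H_i$ without its loops, with each parallel class of $G$ replaced by one edge weighted by its size. If $\sigma_i=\rho$, the critical sets are the tight sets. Otherwise side $i$ has no blocks.

A spanning tree $F$ is \emph{conforming} if $|F\cap U|=b(U)$ for every critical set $U$.

\subsection{Closed sets of a conforming tree}
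Fix a spanning tree $F$. For $e\in A$, let $P(e)$ be the edge set of the path in $F$ between the ends of $e$. Thus $P(f)=\{f\}$ for $f\in F$. The following compression of these paths is standard.

\begin{lemma}\label{lem:gamma}
In $O(m\log n)$ time one can construct an acyclic digraph $\Gamma_F$ of size $O(m\log n)$, whose nodes include $A$, with the following property. For distinct $f,e\in A$, there is a path from $f$ to $e$ if and only if $f\in P(e)$.
\end{lemma}
\begin{proof}
Root $F$ and partition its edges into heavy paths~\cite{ST}, each taken with the edge above its top vertex. Each $P(e)$ is a union of $O(\log n)$ segments of these paths, and all but at most two are initial segments. Create a node for each initial segment, with arcs from its last edge and from the preceding initial segment. Over each heavy path also build a balanced binary tree, with the edges as leaves and with arcs from children to parents. Any segment is represented by $O(\log n)$ nodes of this tree. For $e\notin F$, add arcs to $e$ from the $O(\log n)$ nodes representing $P(e)$.
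\end{proof}

Call $U\subseteq A$ \emph{closed} if it contains every edge $e$ for which $P(e)$ meets $U$. This holds precisely when $H-U$ and $F\setminus U$ have the same components, that is, when $|F\cap U|=b(U)$. The next lemma uses closure networks as in~\cite[Section~4.2]{LXF}, with a conforming tree in place of a member of a packing.

\begin{lemma}\label{lem:blocks}
Given a conforming tree, $O(\log M)$ maximum flows determine $\sigma$. Given also $\sigma$, one maximum flow determines the blocks and an acyclic digraph whose nodes include the blocks and whose reachability relation on them is their order. The networks and the digraph have size $O(m\log n)$, and the capacities are integers bounded by a polynomial in $M$.
\end{lemma}
\begin{proof}
All critical sets are closed. Hence $\sigma$ is the minimum of $c(U)/|F\cap U|$ over the closed sets meeting $F$. For a parameter $\lambda$, give $e\in A$ weight $\lambda\chi^F_e-c_e$, and give the other nodes of $\Gamma_F$ weight zero. The closed sets are the intersections with $A$ of the node sets that no arc of $\Gamma_F$ leaves.

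Join a source to each node of positive weight and each node of negative weight to a sink, with the absolute weight as capacity. Give the arcs of $\Gamma_F$ a capacity exceeding the total positive weight. After removal of the source, the source sides of the minimum cuts are the node sets of maximum weight that no arc leaves~\cite{PQ}.

The maximum weight is positive precisely when $\lambda>\sigma$. Binary search finds the least multiple $\lambda$ of $1/n^2$ with this property in $O(\log M)$ steps, since $n\le2M$. A closed set of positive weight then has its ratio in $[\sigma,\sigma+1/n^2)$. This ratio and $\sigma$ both have denominators less than $n$, so they are equal.

For $\lambda=\sigma$, the maximum weight is zero, and the closed sets attaining it are the critical sets. Compute a maximum flow. The empty set is optimal, so no residual arc leaves the source. A cut is minimum if and only if no residual arc leaves its source side. Thus an edge $e$ lies in a critical set precisely when it cannot reach the sink in the residual graph. In that case, the edges reachable from $e$ form the smallest critical set containing $e$.

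Delete the source and all nodes that reach the sink, and contract the strongly connected components of the remaining residual graph. Their nonempty intersections with $A$ are the blocks, and the resulting digraph is as required. All capacities become integers after multiplication by $n^2$ or by the denominator of $\sigma$.
\end{proof}

\subsection{Sampling a conforming tree}
We follow the scheme of~\cite{FLSW}. Round a flow, add it to the current tree, split the sum into two arborescences, and keep one at random. An undirected version that mixes $O(\log n)$ trees appears in~\cite[Section~4]{FSWZ}. In the network below the flow also chooses an orientation, so two trees suffice. We give the full argument.

Fix a root $o$ of $H$. For a spanning tree $F$ and a number $\tau\ge0$, extend $\Gamma_F$ by a source $s$, a sink $t$, a node $e^*$ for each $e\in A$, and the vertices of $H$ other than $o$. Add the arcs
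\[
 \begin{aligned}
 s&\to f &&\text{of capacity }1 &&(f\in F),\\
 e&\to e^* &&\text{of capacity }\tau c_e &&(e\in A),\\
 e^*&\to u &&\text{of capacity }n &&(u\ne o\text{ an end of }e),\\
 u&\to t &&\text{of capacity }1 &&(u\ne o).
 \end{aligned}
\]
The arcs of $\Gamma_F$ have capacity $n$. The network is acyclic. Call $\tau$ \emph{feasible} if there is a flow of value $n_H-1$.

\begin{lemma}\label{lem:feasible}
For every spanning tree $F$, each $\tau\ge1/\sigma$ is feasible.
\end{lemma}
\begin{proof}
Let $F'$ be a spanning tree. For $J\subseteq F$, at least $|J|$ edges $e\in F'$ join different components of $F\setminus J$, and for each of them $P(e)$ meets $J$. Hall's theorem gives a bijection $\pi:F\to F'$ with $f\in P(\pi(f))$. Orient $F'$ away from $o$. For each $f\in F$, send one unit through $f$, $\pi(f)$, $\pi(f)^*$ and the head of $\pi(f)$. This flow has value $n_H-1$ and carries $\chi^{F'}_e$ on $e\to e^*$.

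Write $\sigma=a/d$ with positive integers $a,d$. By the tree packing theorem, there are $a$ spanning trees that together use each edge $e$ at most $dc_e$ times. The average of their flows carries at most $c_e/\sigma$ on $e\to e^*$ and respects all other capacities.
\end{proof}

\begin{lemma}\label{lem:mix}
Given a spanning tree $F$ and an integer $L\ge1$, one can compute a random spanning tree $F^+$ such that
\begin{equation}\label{eq:mix}
 \Pr[e\in F^+]\le\tfrac12\chi^F_e+\tfrac12\bigl(1/\sigma+2^{-L}\bigr)c_e\qquad(e\in A).
\end{equation}
The computation does not need the value of $\sigma$. It uses $O(L)$ maximum flows in networks of size $O(m\log n)$ with integer capacities $O(2^LM)$, and $O(Lm\log n)$ further operations.
\end{lemma}
\begin{proof}
Use binary search to find the least feasible multiple $\tau$ of $2^{-L}$ in $[0,1]$. By Lemma~\ref{lem:feasible}, it exists and satisfies $\tau\le1/\sigma+2^{-L}$. After multiplying the capacities by $2^L$, we obtain an integral flow $g$ with value $2^L$ on every arc at $s$ or $t$.

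We round $g$ one bit at a time, a standard method of flow rounding (see~\cite{KP}). While the values on the arcs at $s$ and $t$ are even, the arcs with odd flow form an undirected graph with even degrees. Traversing its closed trails gives a signed circulation $g'$ that is $\pm1$ on these arcs and zero elsewhere. Replace $g$ by $(g+g')/2$ or $(g-g')/2$, each with probability $1/2$. The new flow is nonnegative and integral and has expectation $g/2$. After $L$ steps, each arc at $s$ or $t$ carries one unit, and the expected flow on $e\to e^*$ is at most $\tau c_e$.

For each unit on $e^*\to u$, take a copy of $e$ directed towards $u$. Let $X$ be the resulting multiset of arcs. Exactly one arc of $X$ enters each vertex other than $o$. A path decomposition of the flow assigns a different edge $f\in P(e)$ of $F$ to each copy of an edge $e$ in $X$.

Orient $F$ away from $o$. We claim that at least two arcs of the multiset $F+X$ enter each nonempty vertex set $Z$ with $o\notin Z$. One arc of $F$ enters each component of $F[Z]$, so assume that $F[Z]$ is connected. An arc of $X$ with both ends in $Z$ is then assigned an edge of $F[Z]$. Hence there are at most $|Z|-1$ such arcs. Since $|Z|$ arcs of $X$ have their heads in $Z$, at least one enters $Z$. This proves the claim.

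By Edmonds' disjoint arborescence theorem~\cite[Chapter~53]{Sch}, $F+X$ contains two arc disjoint spanning arborescences rooted at $o$. Together they use all $2(n_H-1)$ arcs. Tarjan's algorithm~\cite{Tarjan} finds them in $O(n\log n)$ time. Choose one uniformly at random and let $F^+$ be its underlying tree. Each arc of $F+X$ is chosen with probability $1/2$, which gives~\eqref{eq:mix}.
\end{proof}

\begin{proposition}\label{prop:sample}
Start from any spanning tree and apply Lemma~\ref{lem:mix} with parameter $L$ for $L$ rounds. The last tree is conforming with probability at least $1-2M^22^{-L}$.
\end{proposition}
\begin{proof}
Let $F_j$ be the tree after $j$ rounds. Fix a critical set $U$ and consider the nonnegative integer $d_j=|F_j\cap U|-b(U)$. Sum~\eqref{eq:mix} over $U$ and use $c(U)=\sigma b(U)\le M$. This gives
\[
 \mathbb E[d_{j+1}\mid F_j]\le\tfrac12d_j+\tfrac12\,2^{-L}M.
\]
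Since $d_0\le M$, we obtain $\Pr[d_L\ne0]\le\mathbb E[d_L]\le2M2^{-L}$.

For each block, apply this bound to the smallest critical set containing it. There are at most $M$ such sets, and every critical set is a union of some of them. The function $U\mapsto|F_L\cap U|-b(U)$ is nonnegative and submodular, so its zeros are closed under union. A union bound completes the proof.
\end{proof}

\section{The nucleolus}

\subsection{The height formula}
\begin{theorem}\label{thm:formula}
For every $S$-$T$ transversal game with $n\ge3$ and $k\ge1$, the nucleolus is
\[
 \eta=\frac{k}{h(E)}\,h.
\]
If the core is empty, $h^i_Q$ is the largest number of blocks in a chain of $\preceq_i$ ending at $Q$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:LXF}, we may assume that the core is empty. All blocks are rooted by Lemma~\ref{lem:layers}, which gives the second statement. The level sets of $h^i$ are tight, so $h$ is a sum of incidence vectors of tight sets. Hence $\eta\in X_1$, and $\Delta_C(h)$ is a nonnegative integer for each coalition $C$. Put $\gamma=k/h(E)$.

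Let $\mathcal F$ be the family of coalitions with $\Delta_C(h)=0$. Heights increase by at least one along each arc, so $h^i-\chi^U\in K_i$ for every set $U$ tight on side $i$. For $C\in\mathcal F$, this gives $0\le\Delta_C(\chi^U)\le\Delta_C(h)=0$. Thus $\Delta_C$ vanishes on $K_S+K_T$, and $C$ has constant excess on $X_1$. For $C\notin\mathcal F$, inequality~\eqref{eq:excess} gives $e(C,\eta)\ge\varepsilon_1+\gamma$.

Now let $x\in X_1$ differ from $\eta$, and write $x=p^S+p^T$ with $p^i\in K_i$. Suppose that $p^i_R-p^i_Q\ge\gamma$ on every arc of both sides. Summing along longest chains gives $p^i\ge\gamma h^i$, so $x\ge\eta$. This is impossible, since $x(E)=\eta(E)$. Hence some arc has $p^i_R-p^i_Q<\gamma$.

Let $C$ be the coalition given by Proposition~\ref{prop:arc} for this arc. Then $\Delta_C(h)=h^i_R-h^i_Q\ge1$, so $C\notin\mathcal F$ and
\[
 e(C,x)<\varepsilon_1+\gamma\le e(C,\eta).
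\]
In particular, $C$ is nonempty and proper. Every coalition with excess below $\varepsilon_1+\gamma$ at $\eta$ belongs to $\mathcal F$ and has the same excess at $x$. At $x$, the coalition $C$ contributes a further excess below this value. The sorted list at $x$ is therefore lexicographically smaller than the list at $\eta$. The nucleolus lies in $X_1$ by Lemma~\ref{lem:least}, so it equals $\eta$.
\end{proof}

Multiplying all multiplicities by the same positive integer preserves the tight sets and the heights. Hence it preserves the fraction of the revenue that the nucleolus gives to each parallel class, even when it turns an empty core into a nonempty one.

\subsection{Maximum flows and the nucleolus}
\begin{theorem}\label{thm:main}
Consider an $S$-$T$ transversal game with $n\ge3$ vertices, $k\ge1$, and $M$ players in $m$ parallel classes whose sizes are given in binary. The core may be empty. Let $0<\beta<1$ and $L=\lceil\log_2(4M^2/\beta)\rceil$.
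\begin{enumerate}
 \item A randomized algorithm returns, with probability at least $1-\beta$, the exact nucleolus payoff of a player in each class. It always uses $O(L^2)$ maximum flows in networks with $O(m\log n)$ arcs and $O(L)$-bit integer capacities, and $O(L^2m\log n)$ further operations on $O(L)$-bit integers.
 \item This algorithm runs in $m^{1+o(1)}L^{O(1)}$ time. The time is $m^{1+o(1)}$ when $M$ and $1/\beta$ are bounded by a polynomial in $m$.
 \item A deterministic algorithm computes the same payoffs in strongly polynomial time, with a number of arithmetic operations bounded by a polynomial in $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:sample} on each side. Both trees are conforming with probability at least $1-4M^22^{-L}\ge1-\beta$. In this event, Lemma~\ref{lem:blocks} gives $\sigma_S$ and $\sigma_T$, and hence $\rho$ and $k$. On each side with $\sigma_i=\rho$, it also gives the blocks and an acyclic digraph representing their order.

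It suffices to keep one edge of the incidence graph for each parallel class, so a search finds the rooted blocks in $O(m)$ time. In each acyclic digraph, give a block $Q$ weight $w(Q)$ and all other nodes weight zero. The blocks on a path form a chain, and every chain lies on a path. Thus the maximum in~\eqref{eq:height} is the largest weight of a path ending at $Q$. One pass in topological order gives all heights in $O(m\log n)$ time, and Theorem~\ref{thm:formula} gives the payoffs.

The $L$ sampling rounds on each side dominate the work. If a tree is not conforming, the same steps run with its minimum ratio over closed sets in place of $\sigma$, and they stop within the same bounds. This proves the first statement.

A maximum flow in a network with $a$ arcs and polynomially bounded integer capacities can be computed deterministically in $a^{1+o(1)}$ time~\cite{Flow}. Capacity scaling extends this to $O(L)$-bit capacities at a factor $L^{O(1)}$. This proves the second statement.

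For the third, compute a maximum fractional packing of spanning trees in each weighted graph. This takes strongly polynomial time~\cite{GM}, and the tree weights $\mu_F$ sum to $\sigma$. For each critical set $U$,
\[
 \sigma b(U)\le\sum_F\mu_F|F\cap U|\le c(U)=\sigma b(U).
\]
Hence every tree of positive weight is conforming. One strongly polynomial maximum flow computation on each side and the searches above complete the algorithm.
\end{proof}

Any faster maximum flow algorithm improves the second statement accordingly. The next proposition gives a reduction in the opposite direction. It uses only the sum of the payoffs.

\begin{proposition}\label{prop:converse}
Consider a directed network with $a$ arcs and positive integer capacities of sum $D$. Its maximum flow value can be found from the nucleoli of $O(\log(2D))$ games with $|S|=1$. Each game has $O(a)$ parallel classes of size $O(D)$ and is constructed in $O(a)$ operations.
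\end{proposition}
\begin{proof}
Discard loops and isolated vertices. Let $T$ be the vertex set, with source $s$ and sink $t$. For $Z\subseteq T$, let $\operatorname{in}(Z)$ be the capacity entering $Z$. To test an integer $0\le\varphi\le D$, put $d_t=\varphi$, $d_s=-\varphi$, and $d_u=0$ elsewhere. A flow of value $\varphi$ exists if and only if $d(Z)\le\operatorname{in}(Z)$ for every $Z\subseteq T$.

Put $\lambda=2D+1$ and $S=\{o\}$. Replace each arc by as many undirected edges as its capacity. Join $o$ to each $u\in T$ by $\lambda-\operatorname{in}(\{u\})+d_u$ edges. This number lies between $1$ and $3D+1$. The set $Z\cup\{o\}$ spans
\[
 \lambda|Z|-\operatorname{in}(Z)+d(Z)
\]
edges. In particular, the graph has $\lambda|T|$ edges. A set $Z\subseteq T$ with at least two vertices spans at most $D\le\lambda(|Z|-1)$ edges.

By Nash-Williams' forest covering theorem~\cite[Chapter~51]{Sch}, the graph is therefore a union of $\lambda$ disjoint spanning trees precisely when the flow exists. Since $|S|=1$, the minimal connectors are the spanning trees. Thus the flow exists if and only if the nucleolus payoffs sum to $\lambda$. Binary search on $\varphi$ finishes the proof.
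\end{proof}

\begin{example}[A ladder]
Let $S=\{s_1,s_2\}$ and $T=\{t_1,t_2,t_3,t_4\}$. Let $G$ consist of the cycle $s_1s_2t_2t_1$ and the path $t_1t_3t_4t_2$. Without its loops, $H_T$ is a triangle, which forms one block. The graph $H_S$ without its loop consists of the triangle $Q=\{s_1t_1,s_2t_2,t_1t_2\}$ and the set $R$ of the three path edges. Both strengths are $3/2$, so $k=1$ and the core is empty.

The nonempty tight sets on side $S$ are $R$ and $Q\cup R$. Hence $Q$ has height one and $R$ has height two. Adding the two sides gives $h_e=1$ for $s_1s_2$ and $t_1t_2$, and $h_e=2$ for the other five edges. The nucleolus pays $1/12$ to each of the former edges and $1/6$ to each of the latter.
\end{example}

\begin{thebibliography}{99}
\bibitem{ALPS} H.~Aziz, O.~Lachish, M.~Paterson and R.~Savani. Wiretapping a hidden network. In \emph{Proceedings of WINE}, 2009.
\bibitem{BB} M.~Ba\"iou and F.~Barahona. Network strength games: the core and the nucleolus. \emph{Mathematical Programming} 180 (2020), 117--136.
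\bibitem{Flow} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{Proceedings of FOCS}, 2023.
\bibitem{CS} K.~Chandrasekaran and H.~Sagar. Canonical cut hierarchy in almost-linear time via reduction to max-flow. arXiv:2611.08466, 2026.
\bibitem{EE} D.~Ebert and A.~Ellerbrock. Nucleolus computation by non-zero-constrained optimization. Preprint, 2026.
\bibitem{FLSW} H.~Fleischmann, J.~Li, T.~Saranurak and B.~Wang. Directed global minimum cut in almost-linear time. arXiv:2610.10898, 2026.
\bibitem{FSWZ} H.~Fleischmann, T.~Saranurak, B.~Wang and Z.~Zhou. Exact (min-cost) arborescence packing and tree packing in almost-linear time. arXiv:2612.22926, 2026.
\bibitem{GM} H.~N.~Gabow and K.~S.~Manu. Packing algorithms for arborescences (and spanning trees) in capacitated graphs. \emph{Mathematical Programming} 82 (1998), 83--109.
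\bibitem{KP} D.~Kang and J.~Payor. Flow rounding. arXiv:1507.08139, 2015.
\bibitem{KS} J.~Keijsper and A.~Schrijver. On packing connectors. \emph{Journal of Combinatorial Theory, Series B} 73 (1998), 184--188.
\bibitem{MP} P.~Liu, H.~Xiao, X.~Chen and Q.~Fang. Matroid packing games: the core and the nucleolus. arXiv:2609.37278, 2026.
\bibitem{LXF} P.~Liu, H.~Xiao and Q.~Fang. The core and the nucleolus of $S$-$T$ transversal games. arXiv:2611.41118, 2026.
\bibitem{PQ} J.-C.~Picard and M.~Queyranne. On the structure of all minimum cuts in a network and applications. \emph{Mathematical Programming Study} 13 (1980), 8--16.
\bibitem{Schmeidler} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 17 (1969), 1163--1170.
\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{ST} D.~D.~Sleator and R.~E.~Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences} 26 (1983), 362--391.
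\bibitem{Tarjan} R.~E.~Tarjan. Edge-disjoint spanning trees and depth-first search. \emph{Acta Informatica} 6 (1976), 171--185.
\end{thebibliography}
\end{document}
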